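# Sharper Inequalities for the Mean Integrated Squared Error of Multivariate Kernel Density Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove upper bounds for the mean integrated squared error (MISE) of a $d$-variate kernel density estimator, valid for every sample size $n$ and every bandwidth matrix. The kernel is a symmetric square integrable density with finite second moments, and the estimated density has square integrable second derivatives. The main bound uses the same information as that of Ushakov and Ushakov (2009) and is always strictly smaller. Its bias term is reduced by a factor derived from a Nash-type inequality, and its variance correction has the best possible constant. When the scale of the bandwidth minimizes the asymptotic error (AMISE), we obtain $\mathrm{MISE}\le(1-cn^{-\min\{1/3,\,2/(d+4)\}})\,\mathrm{AMISE}$, where $c>0$ depends only on the kernel. No moments of the estimated density are needed for this, and the exponent is exact if the kernel has finite fourth moments.

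*Key words:* Multivariate kernel estimator, mean integrated squared error, finite-sample bound, characteristic function, Nash inequality

## 1. Introduction

The MISE of a kernel density estimator is usually approximated by $\mathrm{AMISE}=B+V$, where $B$ and $V$ are the leading terms of the integrated squared bias and of the integrated variance. Exact calculations by Marron and Wand (1992) show that this approximation can be poor. For nonnegative kernels it always overstates the error (see Wand and Jones, 1995). One would therefore like to know how much can safely be subtracted from it.

Glad et al. (2007) studied this question in one dimension. For dimension $d$, Ushakov and Ushakov (2009, Theorem 1) proved that

$$\mathrm{MISE}<B+V-\frac{a_d}{n|\mathbf\Sigma_f+\mathbf C|^{1/2}},\qquad a_d=\frac{2}{(8\pi)^{d/2}(d+2)\Gamma(d/2+1)},\tag{1}$$

where $\mathbf\Sigma_f$ and $\mathbf C$ are the covariance matrices of the density and of the scaled kernel. They report that the bound of Glad et al. is slightly better when $d=1$; we know that bound only through their account. Hjort and Ushakov (1999) give bounds in terms of total variation, and Kabgani and Lotfian (2026) prove a univariate bound that equals $B+V$ for nonnegative kernels, using weak derivatives.

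Inequality (1) leaves $B$ untouched. As a result, its right hand side diverges for large bandwidths, although MISE stays bounded. Its gain over AMISE also disappears for heavy-tailed densities. Finally, for a fixed density and the AMISE-optimal bandwidth, its relative gain is of order $n^{-d/(d+4)}$, which turns out to be the wrong order when $d\ge3$.

Here we remove these three defects without using any further information about the density. Section 2 contains the bounds. Section 3 shows in what sense they cannot be improved. Section 4 treats the AMISE-optimal bandwidth, and Section 5 gives numerical values.

Three tools are borrowed. The differential inequality along the heat flow and the truncation of a Fourier integral go back to Nash (1958). The sharp constant in Nash's inequality is due to Carlen and Loss (1993). The minimum of $\int g^2$ over densities with given covariance is also known: see Hodges and Lehmann (1956) for $d=1$ and Costa et al. (2003) for general $d$. The main new step is a comparison of the frequency distribution of an arbitrary density with a gamma distribution, inequality (8) below.

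## 2. Main result

Let $\mathbf X_1,\dots,\mathbf X_n$ be a random sample from a density $f$ on $R^d$. Consider the estimator

$$f_n(\mathbf x;\mathbf H)=\frac1n\sum_{j=1}^nK_{\mathbf H}(\mathbf x-\mathbf X_j),\qquad K_{\mathbf H}(\mathbf x)=|\mathbf H|^{-1/2}K(\mathbf H^{-1/2}\mathbf x),$$

with a symmetric positive definite matrix $\mathbf H$. We write $|\cdot|$ for the determinant, $\|\cdot\|$ for the Euclidean norm, $v_d$ for the volume of the unit ball, and $R(g)=\int g^2$. Then $\mathrm{MISE}=\mathrm E\,R(f_n-f)$, and the integrated squared bias is $\mathrm{ISB}=R(f*K_{\mathbf H}-f)$. Two conditions are assumed throughout.

(i) The second derivatives of $f$, in the weak sense, are square integrable.

(ii) $K$ is a square integrable probability density with finite second moments, and $K(\mathbf x)=K(-\mathbf x)$.

Let $\mathbf S$ be the Hessian matrix of $f$ and $\mathbf\Sigma_K$ the covariance matrix of $K$. Put $\mathbf C=\mathbf H^{1/2}\mathbf\Sigma_K\mathbf H^{1/2}$ and

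$$B=\frac14\int\mathrm{tr}^2(\mathbf C\mathbf S(\mathbf x))\,d\mathbf x,\qquad V=\frac{R(K)}{n|\mathbf H|^{1/2}},\qquad b=4|\mathbf C|^{1/2}B,\qquad k=\frac{d+4}2 .$$

For a density $g$ with characteristic function $\hat g$, let $m_j(g)=(2\pi)^{-d}\int\|\mathbf t\|^{2j}|\hat g(\mathbf t)|^2d\mathbf t$. Define

$$N_d=\inf_g\frac{m_3(g)}{m_2(g)^{1+1/k}},\qquad c_d=\frac{2(d+2)}{v_d(d+4)^{d/2+1}},$$

where the infimum is over all densities with $m_3(g)<\infty$. Theorem 2 gives explicit positive lower bounds for $N_d$.

Let $K_0(\mathbf x)=|\mathbf\Sigma_K|^{1/2}K(\mathbf\Sigma_K^{1/2}\mathbf x)$ be the standardized kernel, let $\psi$ be its characteristic function, and put $\chi(\mathbf t)=2(1-\psi(\mathbf t))/\|\mathbf t\|^2$. Call a function $\zeta$ *admissible* if $\zeta(x)=\int e^{-ux}\nu(du)$ for a probability measure $\nu$ on $[0,\infty)$, and $\chi(\mathbf t)^2\le\zeta(\|\mathbf t\|^2)$ for all $\mathbf t\ne\mathbf 0$. Let $W$ have the gamma distribution with shape $k$ and mean 1, and set

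$$\Theta(s)=\inf\{\mathrm E\,\zeta(sW):\ \zeta\text{ admissible}\}.$$

This function is nonincreasing and depends only on the kernel.

**Theorem 1.** *Assume* (i) *and* (ii), *and let $s=N_db^{1/k}$. For all $n\ge1$ and all $\mathbf H$,*

$$\mathrm{MISE}\le\Theta(s)B+V-\frac{c_d}{n|\mathbf\Sigma_f+\mathbf C|^{1/2}},\tag{2}$$

*where the last term is omitted if $f$ does not have finite second moments. Here*

$$\Theta(s)\le(1+\gamma_ds)^{-2},\qquad\gamma_d=\frac{\sqrt{d(d+2)}}{12(d+4)}.\tag{3}$$

*In addition,*

$$\mathrm{MISE}\le(1-0.19\,n^{-1/3})B+V.\tag{4}$$

**Proof.** Let $\mathbf A=\mathbf H^{1/2}\mathbf\Sigma_K^{1/2}$, so that $\mathbf A\mathbf A^T=\mathbf C$, and replace each $\mathbf X_j$ by $\mathbf A^{-1}\mathbf X_j$. Then $K_{\mathbf H}$ becomes $K_0$, and $f$ becomes $|\mathbf A|f(\mathbf A\mathbf x)$, whose Laplacian is $|\mathbf A|\,\mathrm{tr}(\mathbf C\mathbf S(\mathbf A\mathbf x))$. Each of MISE, ISB, $B$, $V$ and $|\mathbf\Sigma_f+\mathbf C|^{-1/2}$ is multiplied by $|\mathbf A|$, while $b$ is unchanged. We may therefore work in *standard coordinates*, in which

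$$K=K_0,\qquad\mathbf H=\mathbf C=\mathbf I,\qquad b=4B=m_2(f).$$

Since $\hat f$ is continuous and $\hat f(\mathbf 0)=1$, we have $b>0$. Let $\mathbf T$ be a random vector with density $(2\pi)^{-d}\|\mathbf t\|^4|\hat f(\mathbf t)|^2/b$. The bias-variance decomposition and Parseval's identity give

$$\mathrm{MISE}=\mathrm{ISB}+V-\frac{R(f*K)}n,\tag{5}$$

$$\mathrm{ISB}=B\,\mathrm E\chi(\mathbf T)^2,\qquad R(f*K)=B\,\mathrm E\frac{4\psi(\mathbf T)^2}{\|\mathbf T\|^4}.\tag{6}$$

*The kernel.* For real $x$ and $z=x^2/12$ we have $1-\cos x\le6z/(1+z)$. Indeed, for $z\ge1/2$ the right hand side is at least 2. For $z\le1/2$, Taylor's formula gives $1-\cos x\le6z(1-z+0.4z^2)$, and
$$(1-z+0.4z^2)(1+z)=1-0.6z^2+0.4z^3\le1.$$
The function $6z/(1+z)$ is concave, and $\int(\mathbf t^T\mathbf x)^2K(\mathbf x)d\mathbf x=\|\mathbf t\|^2$. Hence Jensen's inequality yields

$$0\le\chi(\mathbf t)\le(1+\|\mathbf t\|^2/12)^{-1}.\tag{7}$$

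Thus $\zeta(x)=(1+x/12)^{-2}=\int_0^\infty e^{-ux}\,144ue^{-12u}du$ is admissible.

For $c>0$, the function $y\mapsto(1+cy^{-1/2})^{-2}$ has the decreasing derivative $c(\sqrt y+c)^{-3}$, so it is concave. Apply Jensen's inequality with $c=s/12$ and $y=W^{-2}$. Since
$$\mathrm EW^{-2}=\frac{k^2}{(k-1)(k-2)}=\frac{(d+4)^2}{d(d+2)},$$
this proves (3).

*The bias.* For $u>0$, let $g_u$ be the convolution of $f$ with the $N(\mathbf 0,u\mathbf I)$ density, and put
$$M(u)=m_2(g_u)=b\,\mathrm Ee^{-u\|\mathbf T\|^2}.$$
Each $g_u$ is a probability density with $m_3(g_u)<\infty$. By the definition of $N_d$,
$$M'(u)=-m_3(g_u)\le-N_dM(u)^{1+1/k},$$
that is, $(M^{-1/k})'\ge N_d/k$. Integrating and using $M(0+)=b$, we find

$$\mathrm Ee^{-u\|\mathbf T\|^2}\le(1+us/k)^{-k}=\mathrm Ee^{-usW},\qquad u\ge0.\tag{8}$$

Integration of (8) with respect to $\nu$ gives $\mathrm E\chi(\mathbf T)^2\le\mathrm E\zeta(\|\mathbf T\|^2)\le\mathrm E\zeta(sW)$ for every admissible $\zeta$. Therefore

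$$\mathrm{ISB}\le\Theta(s)B.\tag{9}$$

*The variance.* Let $g$ be a density with mean zero and covariance $\mathbf I$, and let $p(\mathbf x)=(d+4-\|\mathbf x\|^2)_+$. Then
$$\int gp\ge4,\qquad R(p)=\frac{8v_d(d+4)^{d/2+1}}{d+2}.$$
The Cauchy–Schwarz inequality gives $R(g)\ge16/R(p)=c_d$. Equality holds for the density proportional to $p$, which has covariance $\mathbf I$. By an affine change of variables,
$$R(f*K)\ge c_d|\mathbf\Sigma_f+\mathbf I|^{-1/2}.$$
Together with (5) and (9), this proves (2).

*Inequality* (4). Put $q=\|\mathbf T\|^2/2$ and $r=n^{-1/3}\le1$. By (5)–(7) and the inequality $\psi(\mathbf T)\ge1-q$,

$$\frac{B+V-\mathrm{MISE}}B\ge\mathrm E\left[\left(1-\frac1{(1+q/6)^2}\right)+\frac{r^3(1-q)_+^2}{q^2}\right].$$

Both summands are nonnegative. If $q\ge2r/3$, the first is at least $1-(1+r/9)^{-2}$, which is at least $0.19r$ by concavity in $r\in[0,1]$. If $q<2r/3$, then $1-q>1/3$, and the second is at least $r/4$. This proves (4). ∎

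Since $\Theta$ is nonincreasing, Theorem 1 remains true when $N_d$ is replaced by a lower bound. Let $j_d$ be the first positive zero of the Bessel function $J_{d/2}$, and put

$$\omega=\frac1{(4\pi)^{d/2}\Gamma(d/2)},\qquad\lambda_d=\frac{d\,j_d^2\,v_d^{2/d}}{2(1+d/2)^{1+2/d}},$$

$$N_d'=\frac k{k+1}\left(\frac k\omega\right)^{1/k},\qquad N_d''=\lambda_d^{d/(d+4)}.$$

**Theorem 2.** *For every $d$,*
$$\max\{N_d',N_d''\}\le N_d\le eN_d'.$$
*Moreover, $N_d\sim N_d''\sim\pi ed/2$ as $d\to\infty$.*

**Proof.** In polar coordinates,
$$(2\pi)^{-d}\int F(\|\mathbf t\|^2)d\mathbf t=\omega\int_0^\infty F(x)x^{d/2-1}dx.$$
Let $g$ be a density with $m_3<\infty$, and define $r$ by $m_2=\omega r^k/k$. Because $|\hat g|\le1$, the function
$$(\|\mathbf t\|^2-r)\,\|\mathbf t\|^4\left(|\hat g(\mathbf t)|^2-1_{\{\|\mathbf t\|^2\le r\}}\right)$$
is nonnegative. Integrating it gives $m_3\ge\omega r^{k+1}/(k+1)=N_d'm_2^{1+1/k}$.

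Carlen and Loss (1993) proved that $\|\nabla g\|_2^2\,\|g\|_1^{4/d}\ge\lambda_d\|g\|_2^{2+4/d}$ for $g\in L^1\cap H^1(R^d)$. For a density this reads $m_1/m_0\ge\lambda_dm_0^{2/d}$. Put $x=m_3/m_2$. By the Cauchy–Schwarz inequality, $x\ge m_2/m_1\ge m_1/m_0$, and so $m_0\ge m_2/x^2$. Hence $x\ge\lambda_d(m_2/x^2)^{2/d}$, which is equivalent to $x\ge N_d''m_2^{1/k}$.

The standard normal density has $m_2=\omega\Gamma(k)$ and $m_3=km_2$. Therefore $N_d/N_d'\le(k+1)\Gamma(k+1)^{-1/k}$. This is at most $e$, because Jensen's inequality gives
$$\Gamma(k+1)\ge e^{-k}\int_0^\infty(k+y)^ke^{-y}dy\ge e^{-k}(k+1)^k.$$

Now let $d\to\infty$. From $j_d>d/2$ and $v_d^{2/d}\sim2\pi e/d$ we get $N_d''\ge(1+o(1))\pi ed/2$.

For the matching upper bound, fix a smooth nonzero function $\eta\ge0$ with compact support in $(0,1)$. Let $g$ be the density proportional to $r^{-(d-1)/2}w(r)$, where $r=\|\mathbf x\|$ and $w(r)=\eta(\sqrt d(1-r))$. On functions of this form, $-\Delta$ replaces $w$ by
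$$Lw=-w''+Qr^{-2}w,\qquad Q=(d-1)(d-3)/4.$$
On the support of $w$ we have $r=1+O(d^{-1/2})$, and in $L^2(dr)$ we have $\|w^{(j)}\|_2=O(d^{j/2})\|w\|_2$. It follows that $\|L^jw-Q^jw\|_2=o(Q^j)\|w\|_2$ for $j=1,2$. Hence

$$\frac{m_2}{m_0}=\frac{\|Lw\|_2^2}{\|w\|_2^2}\sim Q^2,\qquad\frac{m_3}{m_0}=\frac{\langle Lw,L^2w\rangle}{\|w\|_2^2}\sim Q^3 .$$

As $g$ is supported in the unit ball, $m_0\ge1/v_d$. Thus $N_d\le(1+o(1))Qv_d^{1/k}\sim\pi ed/2$. ∎

**Corollary.** *If $f$ has finite second moments, the right hand side of* (2) *is strictly smaller than that of* (1), *for all $d$, $n$ and $\mathbf H$.*

Indeed, $\Theta(s)<1$ by (3) and Theorem 2. Also,
$$\frac{c_d}{a_d}=\frac{8^{d/2}(d+2)^2\Gamma(d/2+1)^2}{(d+4)^{d/2+1}}$$
equals $1.78\ldots$ for $d=1$ and $32/9$ for $d=2$. Passing from $d$ to $d+2$ multiplies it by $2(d+4)(1+1/k)^{-k}>1$.

## 3. Sharpness of the bounds

We first examine the two corrections in (2) separately. Let $D(b)$ be the supremum of $\mathrm{ISB}/B$ over all densities that satisfy (i) and have a given value of $b$. Passing to standard coordinates shows that it does not depend on $\mathbf H$. By (9), $D(b)\le\Theta(s)$. Letting $n\to\infty$ shows that no factor depending only on $K$ and $b$ can replace $\Theta(s)$ in (2) unless it is at least $D(b)$.

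If $K$ has finite fourth moments, put
$$\kappa=\max_{\|\mathbf e\|=1}\int(\mathbf e^T\mathbf x)^4K_0(\mathbf x)d\mathbf x.$$

**Theorem 3.** *Assume* (ii), *and let $s=N_db^{1/k}$.*

(a) *For any fixed $K$ and $n$, the constant $c_d$ in* (2) *cannot be increased, even if $\Theta(s)$ is replaced by 1.*

(b) *If $K$ is spherically symmetric with finite fourth moments, then*
$$1-\Theta(s)\sim1-D(b)\sim\kappa s/6\qquad\text{as }b\to0.$$

(c) *If $K$ is normal, then, with $a=s/k$,*

$$\Theta(s)=\frac{16}{d(d+2)a^2}\left[1-2(1+a/2)^{-d/2}+(1+a)^{-d/2}\right],\tag{10}$$

*and for every $b>0$,*
$$\frac{d+4}{d+6}\,(1-D(b))\le1-\Theta(s)\le1-D(b).$$

**Proof.** (a) Let $f$ be the convolution of the $N(\mathbf 0,\varepsilon\mathbf I)$ density with the density proportional to $(d+4-\|\mathbf x\|^2)_+$. Then (i) holds, $R(f)\le c_d$ and $\mathbf\Sigma_f=(1+\varepsilon)\mathbf I$. Take $\mathbf H=h^2\mathbf I$ and let $h\to0$. Since $0\le\mathrm{ISB}\le B\to0$, we have $n(B+V-\mathrm{MISE})\to R(f)$. So any valid constant is at most $c_d(1+\varepsilon)^{d/2}$, and $\varepsilon>0$ is arbitrary.

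(b) Use standard coordinates. The dilation $g\mapsto\lambda^dg(\lambda\,\cdot)$ multiplies $m_j$ by $\lambda^{d+2j}$ and preserves the ratio defining $N_d$. Hence, for each $\varepsilon>0$, the dilations of a single density provide, for every $b>0$, a density $f$ with

$$m_2(f)=b,\qquad\mathrm E\|\mathbf T\|^2=m_3(f)/b\le(1+\varepsilon)s.\tag{11}$$

The inequality $1-\cos x\ge x^2/2-x^4/24$ gives $1-\chi^2\le2(1-\chi)\le\kappa\|\mathbf t\|^2/6$. So, for any kernel with finite fourth moments,

$$1-\frac{\mathrm{ISB}}B\le\frac{\kappa\,m_3(f)}{6b}.\tag{12}$$

By (9), (11) and (12), $1-\Theta(s)\le1-D(b)\le\kappa s/6$.

For a spherically symmetric kernel, $\chi(\mathbf t)^2=1-\kappa\|\mathbf t\|^2/6+o(\|\mathbf t\|^2)$ as $\mathbf t\to\mathbf 0$. Given $0<\beta<\kappa/6$, choose $x_0>0$ such that $\chi(\mathbf t)^2\le1-\beta\|\mathbf t\|^2$ for $\|\mathbf t\|^2\le x_0$. Put
$$\delta=1-(1+x_0/12)^{-2},\qquad\zeta(x)=1-\delta+\delta e^{-\beta x/\delta}.$$
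Then $\zeta(x)\ge\max\{1-\beta x,1-\delta\}$, so $\zeta$ is admissible by (7). Consequently
$$1-\Theta(s)\ge\delta\left[1-\left(1+\frac{\beta s}{\delta k}\right)^{-k}\right]\sim\beta s\qquad\text{as }s\to0.$$
Letting $\beta\uparrow\kappa/6$ proves (b).

(c) For the normal kernel, $\chi(\mathbf t)^2=\zeta(\|\mathbf t\|^2)$ with
$$\zeta(x)=\frac{4(1-e^{-x/2})^2}{x^2}=\left(\int_0^1e^{-ux/2}du\right)^2 .$$
This is the smallest admissible function, so $\Theta(s)=\mathrm E\zeta(sW)$. Formula (10) follows from
$$\mathrm E\left[(sW)^{-2}e^{-usW}\right]=\frac{4(1+ua)^{-d/2}}{d(d+2)a^2}.$$
The function $\zeta$ is continuous, decreasing and convex. Hence (6), (11) and Jensen's inequality give $D(b)\ge\zeta(s)$.

For $x\ge0$, let $y=k\log(1+x/k)$. Then
$$0\le x-y=\sum_{j\ge2}\frac{y^j}{j!\,k^{j-1}}\le\frac{e^y-1}k ,$$
so $e^{-y}-e^{-x}\le e^{-y}(x-y)\le(1-e^{-y})/k$. In other words,
$$1-e^{-x}\le(1+1/k)\left[1-(1+x/k)^{-k}\right].$$
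Put $x=us$ and integrate with respect to the measure $\nu$ representing $\zeta$. The result is $1-\zeta(s)\le(1+1/k)(1-\Theta(s))$, and $1+1/k=(d+6)/(d+4)$. ∎

The next theorem takes $n$, $\mathbf H$, $B$ and $\mathbf\Sigma_f$ into account together. Under condition (13), no bound built from these quantities and $K$ can gain more over AMISE than a constant multiple of what Theorem 1 gains. Let UB be the smaller of the right hand sides of (2) and (4), and let $\alpha=\omega\Gamma(k)$.

**Theorem 4.** *Let $K$ satisfy* (ii) *and have finite fourth moments. Let $n$, $\mathbf H$, a number $B>0$ and a symmetric matrix $\mathbf\Sigma$ be given, with*

$$\mathbf\Sigma\ge(\alpha/b)^{1/k}\,\mathbf C\tag{13}$$

*in the order of nonnegative definite matrices. Then there is a mixture $f$ of at most two normal densities, with $\mathbf\Sigma_f=\mathbf\Sigma$ and the given value of $B$, for which*
$$\mathrm{AMISE}-\mathrm{MISE}\le c\,(\mathrm{AMISE}-\mathrm{UB}).$$
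*The constant $c$ depends only on $K$ and $d$.*

If $\mathbf C$ is proportional to $\mathbf\Sigma$, as it always is for $d=1$, condition (13) says that $B$ is at least its value for the density $N(\mathbf 0,\mathbf\Sigma)$.

**Proof.** Use standard coordinates, and write $\lesssim$ for an inequality up to a factor depending on $K$ and $d$. Put

$$G=b\min\{1,b^{1/k}\}+bn^{-1/3}+n^{-1}|\mathbf\Sigma+\mathbf I|^{-1/2}.$$

By (2)–(4), $G\lesssim\mathrm{AMISE}-\mathrm{UB}$. It is therefore enough to find $f$ with

$$\mathrm{AMISE}-\mathrm{MISE}=B-\mathrm{ISB}+R(f*K)/n\lesssim G.\tag{14}$$

Let $v=(\alpha/b)^{1/k}$ and $u=\min\{n^{1/3},4^{-1/k}v\}$. For $0\le\varepsilon\le1/2$, let $f_\varepsilon$ be the density of

$$(1-\varepsilon)N(\mathbf 0,\mathbf\Lambda_\varepsilon)+\varepsilon N(\mathbf 0,u\mathbf I),\qquad\mathbf\Lambda_\varepsilon=\frac{\mathbf\Sigma-\varepsilon u\mathbf I}{1-\varepsilon}.$$

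Its covariance is $\mathbf\Sigma$, and (13) gives $\mathbf\Lambda_\varepsilon\ge\mathbf\Sigma\ge v\mathbf I$.

A normal density with covariance at least $y\mathbf I$ has $m_2\le\alpha y^{-k}$ and $m_3\le k\alpha y^{-k-1}$, with equality when the covariance is $y\mathbf I$. Thus $m_2(f_0)\le b$. Both components have positive characteristic functions, so $m_2(f_\varepsilon)\ge\varepsilon^2\alpha u^{-k}$. In particular, $m_2(f_{1/2})\ge b$. By continuity we can choose $f=f_\varepsilon$ with $m_2(f)=b$, and then $\varepsilon^2\alpha u^{-k}\le b$.

For this density,
$$m_3(f)\le2k\alpha\left(v^{-k-1}+\varepsilon^2u^{-k-1}\right)\le4kb/u .$$
Hence (12) gives
$$B-\mathrm{ISB}\lesssim b\min\{1,\,n^{-1/3}+b^{1/k}\}\le G.$$

If $v\le1$, then $b\ge\alpha$, and $R(f*K)/n\le R(K)\lesssim G$. If $v>1$, then $\mathbf\Sigma+\mathbf I\le2\mathbf\Sigma$, and
$$R(f*K)\le R(f)\lesssim|\mathbf\Sigma|^{-1/2}+\varepsilon^2u^{-d/2}\lesssim|\mathbf\Sigma+\mathbf I|^{-1/2}+bu^2\le nG,$$
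because $u^2\le n^{2/3}$. This proves (14). ∎

## 4. Some special cases

Suppose first that $\mathbf\Sigma_K=\mu_2\mathbf I$ and $\mathbf H=h^2\mathbf I$. Then $s=N_d\mu_2h^2R(\Delta f)^{2/(d+4)}$, and (2) and (3) give

$$\mathrm{MISE}\le\frac{h^4\mu_2^2R(\Delta f)}{4\left[1+\gamma_dN_d\mu_2h^2R(\Delta f)^{2/(d+4)}\right]^2}+\frac{R(K)}{nh^d}-\frac{c_d}{n|\mathbf\Sigma_f+\mu_2h^2\mathbf I|^{1/2}}.$$

Like MISE itself, the right hand side stays bounded as $h\to\infty$.

Now let $K$ be any kernel satisfying (ii), and let $\mathbf H=h^2\mathbf H_0$ with $\mathbf H_0$ fixed. For each $f$, choose $h$ to minimize AMISE, and define

$$\rho_n=\inf_f\left(1-\frac{\mathrm{MISE}}{\mathrm{AMISE}}\right),$$

where $f$ runs over all densities satisfying (i). Inequality (1) gives no positive lower bound for $\rho_n$, since $\mathbf\Sigma_f$ can be arbitrarily large while $B$ stays fixed.

**Theorem 5.** *Assume* (ii), *and let $s_n=N_d\,(dR(K_0)/n)^{2/(d+4)}$. For all $n\ge1$,*

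$$\rho_n\ge\frac d{d+4}\max\left\{1-\Theta(s_n),\ 0.19\,n^{-1/3}\right\}\ge c\,n^{-\min\{1/3,\,2/(d+4)\}},\tag{15}$$

*where $c>0$ depends only on $K$ and $d$. If $K$ has finite fourth moments, then also $\rho_n=O(n^{-\min\{1/3,\,2/(d+4)\}})$. If, in addition, $K$ is spherically symmetric and $d\ge3$, then the first inequality in* (15) *is asymptotically an equality:*

$$\rho_n\sim\frac{d\,\kappa\,s_n}{6(d+4)}\qquad\text{as }n\to\infty.$$

**Proof.** Since $B$ is proportional to $h^4$ and $V$ to $h^{-d}$, the bandwidth is optimal exactly when $4B=dV$. In that case
$$B=\frac d{d+4}\mathrm{AMISE},\qquad b=d|\mathbf C|^{1/2}V=\frac{dR(K_0)}n ,$$
whatever the density is. Thus $s=s_n$, and (15) follows from (2)–(4).

For the upper bound, apply the construction of Theorem 4 with $\mathbf H=\mathbf H_0$ and $B=dV/4$. Take $\mathbf\Sigma$ so large that the last term of $G$ is at most $bn^{-1/3}$. Then (14) gives $\rho_n=O(n^{-2/(d+4)}+n^{-1/3})$.

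For the last statement, take the density in (11) with $b=dR(K_0)/n$, in standard coordinates. It is a dilation of a fixed density, so $R(f)=O(b^{d/(d+4)})$. By (5) and (12),

$$\frac{\mathrm{AMISE}-\mathrm{MISE}}B\le(1+\varepsilon)\frac{\kappa s_n}6+\frac{4R(f)}{nb}=(1+\varepsilon)\frac{\kappa s_n}6+O(n^{-d/(d+4)}).$$

For $d\ge3$ the remainder is $o(s_n)$, and $\varepsilon>0$ is arbitrary. The matching lower bound follows from (15) and Theorem 3(b). ∎

## 5. Examples

Let both $f$ and $K$ be standard normal, let $n=100$, and let $\mathbf H=h^2\mathbf I$ with the AMISE-optimal value $h^{d+4}=4/((d+2)n)$. The exact error is

$$\mathrm{MISE}=(4\pi)^{-d/2}\left[1-2(1+h^2/2)^{-d/2}+\left(1-\frac1n\right)(1+h^2)^{-d/2}+\frac1{nh^d}\right].$$

The table compares it with (1) and (2). In (2) we use formula (10), with $N_d$ replaced by the explicit value $\max\{N_d',N_d''\}$. All entries are rounded.

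| $d$ | $\max\{N_d',N_d''\}$ | $c_d/a_d$ | Bound (1) / AMISE | Bound (2) / AMISE | MISE / AMISE |
|---|---|---|---|---|---|
| 1 | 2.15 | 1.79 | 0.835 | 0.685 | 0.652 |
| 2 | 2.51 | 3.56 | 0.970 | 0.851 | 0.796 |
| 3 | 3.38 | 7.71 | 0.995 | 0.880 | 0.808 |
| 5 | 6.36 | 44.8 | 1.000 | 0.820 | 0.730 |
| 10 | 17.28 | 9024 | 1.000 | 0.583 | 0.491 |

For $d=1$ and $d=2$, most of the improvement comes from the constant $c_d$. In the other rows most of it comes from the factor $\Theta$, and bound (1) is within one per cent of AMISE.

## 6. Conclusions

The quantities in (1) determine considerably more about MISE than that inequality extracts from them. The value of $B$ alone forces the exact squared bias to fall below $B$ by a definite amount. For $d\ge3$ and the AMISE-optimal bandwidth, this amount is of larger order than the variance correction.

Three questions are left open. The constant $N_d$ is determined here only within a factor $e$ for fixed $d$, and asymptotically as $d\to\infty$. For $d=1$ and $d=2$, Theorem 5 gives the order of $\rho_n$ but not its leading constant. Finally, the joint optimality in Theorem 4 is proved only under condition (13).
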